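# DESCRIPTIVE COMPLEXITY OF E-l-MINIMAL SOLUTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which subsets of a compact feasible set occur as the $E$-$l$-minimal solution set of a continuous compact-valued problem. The improvement set is $E=K\setminus\{0\}$ in a space of dimension at least two or, more generally, any $F_\sigma$ improvement set in $K\setminus\{0\}$ that contains an open boundary ray of the ordering cone $K$. The answer is: exactly the nonempty $\mathbf\Pi^1_2$ sets that are countable or contain a Cantor set. Each of them arises from a $C^\infty$ family of plane curves, and the same description holds for set-based robust efficient solutions. Consequently, even for smooth problems with one variable and two objectives, no Borel scalarization describes the solutions in general, and Lebesgue measurability of all solution sets is independent of ZFC, if ZFC is consistent. For $E=K\setminus\{0\}$ and cone-convex problems in finitely many variables, the solution set is analytic but need not be Borel.

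**Keywords:** Set-valued Optimization, Improvement Set, Robust Efficiency, Projective Set, Scalarization.

**MSC:** 49J53, 90C29, 03E15.

## 1. INTRODUCTION

Optimization problems with set-valued objectives arise whenever a decision has several possible outcomes. We study the problem

$$\text{(P)}\qquad \text{Min } F(x)\quad\text{subject to } x\in M,$$

where $X$ and $Y$ are real normed spaces, $M\subseteq X$ is nonempty and compact, and $F:X\rightrightarrows Y$. The space $Y$ is ordered by a closed convex pointed cone $K$ with nonempty interior.

Dhingra and Lalitha [5] combined the set criterion of Kuroiwa [11] with the improvement sets of Chicco et al. [4], and so obtained the notion of an $E$-$l$-minimal solution. The choice $E=\operatorname{int}K$ gives the $l$-weak minimal solutions. The choice $E=K\setminus\{0\}$ gives ordinary efficiency under the vector criterion, but under the set criterion it does not give Kuroiwa's $l$-minimal solutions. For continuous compact-valued problems it gives a third solution set, lying between the other two. Its counterpart for the upper set relation is the robust efficient set of Ehrgott et al. [6].

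Later work with improvement sets has dealt with stability and well-posedness [12, 14]. Scalarizations for abstract relations are developed in [7]. For robust efficiency, Bokrantz and Fredriksson [3] gave a necessary condition and a sufficient condition, using two different classes of scalarizing functions.

In the present work we ask which sets can be $E$-$l$-minimal solution sets. In particular, must a solution set be measurable, so that one can speak of its volume or of the probability that a random decision is optimal? We have not found this question in the literature. For continuous compact-valued problems the $l$-minimal set is a $G_\delta$ set and the $l$-weak minimal set is closed. We show that the set between them, for $E=K\setminus\{0\}$ and $\dim Y\ge2$, can be any nonempty $\mathbf\Pi^1_2$ set that is countable or contains a Cantor set, and nothing else. One consequence is that the gap between the two conditions in [3] cannot be closed by any Borel class of continuous scalarizing functions.

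The idea of encoding a coanalytic condition by the inclusion of a compact set in an $F_\sigma$ set is due to Hurewicz (see [10]). Becker et al. [1] used codings of this kind to reach the second projective level in harmonic analysis. Related measurability questions for dynamic programming and for games with Borel data are studied in [2, 15]. The additional difficulty here is that one smooth map must carry the whole coding. Each decision is compared with all others, and no prescribed solution may become dominated.

Section 2 collects the preliminaries. Section 3 gives the restrictions that solution sets satisfy. In Section 4 we prove that there are no further restrictions and derive the consequences. Section 5 examines the effect of convexity.

## 2. PRELIMINARIES

An *improvement set* is a nonempty set $E\subseteq Y$ with $0\notin E$ and $E+K=E$. For $x,x'\in M$ and $D\subseteq Y$ write

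$$x'\preceq_D x\iff F(x)\subseteq F(x')+D .$$

Following [5], $x\in M$ is *$E$-$l$-minimal* if $x'\preceq_E x$ implies $x\preceq_E x'$ for every $x'\in M$. These points form the set $E$-$l$-Min. With $K$ in place of $E$ we obtain $l$-Min. Using the upper relation $F(x')\subseteq F(x)-E$ in place of $x'\preceq_E x$ we obtain $E$-$u$-Min.

We call (P) *continuous* if $F$ has nonempty compact values on $M$ and is continuous there for the Hausdorff distance. Then $F(M)$ and $G:=\{(x,y):x\in M,\ y\in F(x)\}$ are compact. We call (P) *smooth* if $F(x)=f(x,[0,1])$ for a $C^\infty$ map $f:X\times\mathbb R\to Y$. Smooth problems are continuous.

By Zorn's lemma, every element of a compact space with a closed quasiorder lies above a minimal element and below a maximal one. In particular, a compact set $A\subseteq Y$ satisfies $A\subseteq\operatorname{Min}A+K$, where $\operatorname{Min}A$ is the set of its $K$-minimal points.

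Let $\mathcal N=\mathbb N^{\mathbb N}$. A subset of a Polish space $Z$ is *analytic* if it is the projection of a closed subset of $Z\times\mathcal N$, and *coanalytic* if its complement is analytic. Projections of coanalytic sets are called $\mathbf\Sigma^1_2$ sets, and their complements $\mathbf\Pi^1_2$ sets. A *Cantor set* is a homeomorphic copy of $\{0,1\}^{\mathbb N}$. We use the following facts from [10].

- All four classes contain the Borel sets and are closed under countable unions, countable intersections and Borel preimages. Projections of analytic sets are analytic.
- An analytic set is universally measurable, and is either countable or contains a Cantor set.
- Every uncountable Polish space contains an analytic set that is not Borel and a $\mathbf\Pi^1_2$ set that is not $\mathbf\Sigma^1_2$.
- The space $\{0,1\}^{\mathbb N}\times\mathcal N$ is homeomorphic to $\mathcal N$. So is a Cantor set with a countable dense subset removed.

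**Lemma 2.1.** *Let* (P) *be continuous and regard $\preceq_D$ as a subset of $M\times M$.*

(a) *The relation $\preceq_D$ is closed if $D$ is closed, and open if $D$ is open.*

(b) *It is coanalytic if $D$ is an $F_\sigma$ set.*

(c) *If $E\subseteq K\setminus\{0\}$ is an improvement set, then $x\preceq_E x$ never holds, and*
$$E\text{-}l\text{-Min}=\{x\in M:\text{ no }x'\in M\text{ satisfies }x'\preceq_E x\}.$$

*Proof.* (a) Let $(x_n',x_n)\to(x',x)$. Suppose $D$ is closed and $x_n'\preceq_D x_n$. Given $y\in F(x)$, choose $y_n\in F(x_n)$ tending to $y$, and $y_n'\in F(x_n')$ with $y_n-y_n'\in D$. A cluster point $y'$ of $(y_n')$ lies in $F(x')$ and satisfies $y-y'\in D$.

Suppose $D$ is open and $y_n\in F(x_n)\setminus(F(x_n')+D)$. A cluster point of $(y_n)$ lies in $F(x)$. It is not in $F(x')+D$, since each point of $F(x')$ is a limit of points of the sets $F(x_n')$.

(b) The set $H=\{(x',y)\in M\times F(M):y\in F(x')+D\}$ is a projection of an $F_\sigma$ subset of $G\times F(M)$, so it is $\sigma$-compact. Now $x'\preceq_D x$ fails exactly when some $y$ satisfies $(x,y)\in G$ and $(x',y)\notin H$. This is an analytic condition.

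(c) A minimal point of $F(x)$ is not in $F(x)+E$. Since $E+E\subseteq E$, the relations $x'\preceq_E x$ and $x\preceq_E x'$ therefore cannot both hold (compare [5, Proposition 3.3]). □

It follows from (c) that, for such $E$,

$$E\text{-}u\text{-Min for the map }-F\ \text{ equals }\ \{x\in M:\text{ no }x'\in M\text{ satisfies }x\preceq_E x'\}. \tag{1}$$

It also follows that, for $K=\mathbb R^m_+$ and $E=K\setminus\{0\}$, the set $E$-$u$-Min of a smooth problem is the robust efficient set of [6] for the objective $f$ and the uncertainty set $[0,1]$.

Let $C_b^\infty$ denote the bounded smooth real functions each of whose derivatives is bounded. For any sequence $(\chi_n)$ in $C_b^\infty$, the sum $\sum\epsilon_n\chi_n$ belongs to $C_b^\infty$ if the numbers $\epsilon_n>0$ decrease fast enough. The next lemma is a form of Whitney's classical observation on zero sets.

**Lemma 2.2.** *Let $B$ be a compact subset of a normed space $V$, and let $C,C'\subseteq B$ be closed and disjoint. There is a $C_b^\infty$ function $V\to[0,1/2]$ whose zero set in $B$ is $C$. There is also a $C_b^\infty$ function $V\to[0,1]$ equal to $0$ on $C$ and to $1$ on $C'$.*

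*Proof.* The set $C$ is weakly closed. Hence each $v\in B\setminus C$ admits a continuous linear map $A:V\to\mathbb R^d$ with $Av\notin A(C)$. Composing $A$ with a bump function gives a nonnegative $C_b^\infty$ function that vanishes on $C$ and is positive at $v$. Countably many of these have positivity sets covering $B\setminus C$, and a weighted sum of them is the first function. It has a positive lower bound on $C'$, so composing it with a smooth step function gives the second. □

## 3. STRUCTURE OF E-l-MINIMAL SOLUTION SETS

We begin with the cases in which the solution set is simple.

**Proposition 3.1.** *Let* (P) *be continuous. Then $l$-Min is a nonempty $G_\delta$ set. If the improvement set $E$ is open or closed, then $E$-$l$-Min is a $G_\delta$ set. If $E=\operatorname{int}K$, it is closed.*

*Proof.* Let $D$ be $K$ or $E$. By Lemma 2.1(a), the pairs $(x',x)$ for which $x'\preceq_D x$ holds and $x\preceq_D x'$ fails form the intersection of an open and a closed subset of $M\times M$. This set is $\sigma$-compact, and its projection is the set of nonsolutions. The set $l$-Min is nonempty because $\preceq_K$ is a closed quasiorder. For $E=\operatorname{int}K$, the nonsolutions form the projection of the open set $\preceq_E$. □

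**Definition 3.1.** A set $S\subseteq M$ is *admissible* if it is a nonempty $\mathbf\Pi^1_2$ set that is countable or contains a Cantor set.

Every nonempty analytic subset of $M$ is admissible.

**Theorem 3.1.** *Let* (P) *be continuous and let $E\subseteq K\setminus\{0\}$ be an $F_\sigma$ improvement set. Then $E$-$l$-Min and $E$-$u$-Min are admissible.*

*Proof.* Put $S=E$-$l$-Min and $W=l$-Min. By Lemma 2.1, $M\setminus S$ is a projection of a coanalytic set, so $S$ is $\mathbf\Pi^1_2$. Since $E+K=E$,

$$x''\preceq_K x'\preceq_E x\ \Longrightarrow\ x''\preceq_E x. \tag{2}$$

If $w\in W$ and $x'\preceq_E w$, then $x'\preceq_K w$, so $w\preceq_K x'$. Then (2) gives $w\preceq_E w$, which is impossible. Thus $\emptyset\ne W\subseteq S$.

If the $G_\delta$ set $W$ is uncountable, it contains a Cantor set. Suppose it is countable. Every $x'\in M$ lies above a point of $W$, so (2) yields

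$$S=\bigcap_{w\in W}\{x\in M:\ w\preceq_E x\text{ fails}\}.$$

This is a countable intersection of analytic sets. Hence $S$ is analytic, and so it is countable or contains a Cantor set.

For $E$-$u$-Min, use (1) and repeat the argument with the relations $\preceq_K$ and $\preceq_E$ reversed. □

## 4. REALIZATION OF ADMISSIBLE SETS

We say that $E$ *contains a boundary ray* if there is a nonzero $k$ in the boundary of $K$ with $sk\in E$ for all $s>0$. The $F_\sigma$ improvement set $K\setminus\{0\}$ has this property whenever $\dim Y\ge2$.

Our aim is the converse of Theorem 3.1 for such sets. We first construct a curve that does not depend on $S$. We then encode $S$ by inequalities between functions, and finally turn the functions into sets. Put $I=[0,1]$.

**Lemma 4.1.** *There are smooth functions $a,b:\mathbb R\to I$ with $a(I)=I$ such that the upper semicontinuous function*
$$\theta(t)=\max\{b(\tau):\tau\in I,\ a(\tau)=t\},\qquad t\in I,$$
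*has the following properties.*

(i) *The set $N:=\theta^{-1}(0)$ is homeomorphic to $\mathcal N$, and $T:=\operatorname{cl}N$ is a Cantor set.*

(ii) *If $t\in N$ and $0\le t'<t$, then $\theta(t')\le t-t'$.*

*Proof.* Let $C$ be the ternary Cantor set, with gaps $(l_n,l_n+d_n)$. Take a smooth function $\beta$ that is $0$ on $(-\infty,1/2]$, strictly increasing on $[1/2,1]$, and $1$ on $[1,\infty)$. Put $\omega(s)=\beta(s+1/2)(1-\beta(s))$, which is positive exactly on $(0,1)$. Choose $\epsilon_n>0$ with $\sum\epsilon_n=1$ and $\sum\epsilon_nd_n^{-j}<\infty$ for every $j$. Define

$$a(\tau)=\sum_n\epsilon_n\,\beta\Big(\frac{\tau-l_n}{d_n}\Big),\qquad b(\tau)=\sum_n\epsilon_n\,\omega\Big(\frac{\tau-l_n}{d_n}\Big).$$

Both functions are smooth, and the zero set of $b$ in $I$ is $C$. The function $a$ is nondecreasing and maps $I$ onto $I$. It is injective on $C$, since a gap lies between any two points of $C$. Its only nontrivial fibres in $I$ are the intervals $[l_n,l_n+d_n/2]$. Hence $N=a(C\setminus\{l_n:n\in\mathbb N\})$ and $T=a(C)$, which proves (i).

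For (ii), write $t=a(\tau)$ with $\tau\in C$, and choose $\tau'\in I$ with $a(\tau')=t'$ and $b(\tau')=\theta(t')$. Then $\tau'<\tau$. If $\tau'\in C$, then $\theta(t')=0$. Otherwise $\tau'=l_n+sd_n$ for some $n$ and $0<s<1$, and $\tau\ge l_n+d_n$. Therefore
$$t-t'\ge\epsilon_n(1-\beta(s))\ge\epsilon_n\omega(s)=\theta(t').\qquad\square$$

**Lemma 4.2.** *Let $S\subseteq M$ be admissible. There are $C_b^\infty$ functions $c:X\times\mathbb R\to\mathbb R$ and $r:X\to[0,1/2]$ with the following properties.*

(A) *For all $x\in S$ and $x'\in M$ there is $t\in N$ with $c(x,t)\le c(x',t)$.*

(B) *For every $x\in M\setminus S$ there is $q\in M$ with $r(q)=0$ and*
$$c(x,t)-c(q,t)+r(x)\theta(t)>0\quad\text{for all }t\in I.$$

*Proof.* *Step 1.* We find a nonempty compact set $Q\subseteq S$ and a coanalytic set $R\subseteq M\times Q$ whose section $R_x$ is empty for $x\in S$ and dense in $Q$ for $x\in M\setminus S$.

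If $S$ is countable, let $Q$ consist of one point of $S$ and put $R=(M\setminus S)\times Q$. Otherwise let $Q\subseteq S$ be a Cantor set, identified with $\{0,1\}^{\mathbb N}$, and let $\sigma$ be the shift on $Q$. The set $M\setminus S$ is the projection of a coanalytic subset of $M\times\mathcal N$. Pulling this back by a Borel map of $Q$ onto $\mathcal N$, we obtain a coanalytic set $R_0\subseteq M\times Q$ with the same projection. Put
$$R=\{(x,q):(x,\sigma^nq)\in R_0\text{ for some }n\ge0\}.$$
A nonempty section of $R$ contains sequences with any prescribed initial segment, so it is dense.

In both cases $N$ is homeomorphic to $Q\times\mathcal N$. Let $\pi:N\to Q$ be the resulting projection. Since the complement of $R$ is analytic, there is a relatively closed set $Z\subseteq M\times N$ such that $(x,q)\notin R$ exactly when $(x,t)\in Z$ for some $t\in\pi^{-1}(q)$. By Lemma 2.2, choose $\zeta\ge0$ in $C_b^\infty$ whose zero set in $M\times I$ is $\operatorname{cl}Z$. As $\operatorname{cl}Z\cap(M\times N)=Z$, for $x\in M$ and $q\in Q$ we have

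$$q\notin R_x\iff \zeta(x,t)=0\text{ for some }t\in\pi^{-1}(q). \tag{3}$$

*Step 2.* For $x\in M$ define the nonempty set
$$Q_x=\{q\in Q:\|x-q\|\le2\operatorname{dist}(x,Q)\}.$$
Note that $Q_q=\{q\}$ for $q\in Q$. Enumerate the nonempty clopen subsets of $Q$ as $U_n$. The set $O_n=\{x\in M:Q_x\not\subseteq U_n\}$ is closed, because $Q\setminus U_n$ is compact. It contains $Q\setminus U_n$ and is disjoint from $U_n$.

Choose $\varphi_n:X\to[0,1]$ in $C_b^\infty$, equal to $0$ on $O_n$ and to $1$ on $U_n$. Choose $\psi_n\ge0$ in $C_b^\infty$ whose zero set in $I$ is $\operatorname{cl}\pi^{-1}(U_n)$. For $t\in N$ we then have $\psi_n(t)=0$ exactly when $\pi(t)\in U_n$. With sufficiently small positive weights $\eta_n$, the function
$$\chi(x,t)=\sum_n\eta_n\varphi_n(x)\psi_n(t)$$
belongs to $C_b^\infty$. If $x\in M$ and $\varphi_n(x)>0$, then $\varphi_n=1$ on $Q_x$. Hence

$$0\le\chi(x,t)\le\chi(q,t)\qquad(x\in M,\ q\in Q_x,\ t\in I). \tag{4}$$

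For $q\in Q$ and $t\in N$, the equality $\chi(q,t)=0$ says that every $U_n$ containing $q$ also contains $\pi(t)$. Thus

$$\chi(q,t)=0\iff\pi(t)=q\qquad(q\in Q,\ t\in N). \tag{5}$$

*Step 3.* Choose $r:X\to[0,1/2]$ in $C_b^\infty$ whose zero set in $M$ is $Q$, and define
$$c(x,t)=r(x)\zeta(x,t)-(1-r(x))\chi(x,t).$$

Let $x\in S$ and $x'\in M$, and pick $q\in Q_{x'}$. Since $R_x=\emptyset$, (3) gives $t\in\pi^{-1}(q)$ with $\zeta(x,t)=0$. Hence $c(x,t)\le0$. By (4) and (5), $\chi(x',t)=0$, so $c(x',t)\ge0$. This proves (A).

Let $x\in M\setminus S$. Then $x\notin Q$, so $r(x)>0$ and $Q_x$ has nonempty interior in $Q$. Pick $q\in Q_x\cap R_x$. By (4),
$$c(x,t)-c(q,t)\ge r(x)\big(\zeta(x,t)+\chi(q,t)\big)\ge0\qquad(t\in I).$$
For $t\in N$ the bracket is positive, by (3) if $\pi(t)=q$ and by (5) otherwise. For $t\in I\setminus N$ we have $\theta(t)>0$. This proves (B). □

**Lemma 4.3.** *Let $E\subseteq K\setminus\{0\}$ be an improvement set containing a boundary ray. Let $h:X\times\mathbb R\to\mathbb R$ and $\alpha:X\to[0,1]$ be in $C_b^\infty$, and put $g_x(t)=h(x,t)-\alpha(x)\theta(t)$. There is a smooth problem, with values in a two-dimensional subspace of $Y$, such that for $x,x'\in M$:*

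(i) *if $g_{x'}<g_x$ on $I$, then $x'\preceq_E x$;*

(ii) *if $x'\preceq_E x$, then $h(x',t)<h(x,t)$ for every $t\in N$.*

*If $E=K\setminus\{0\}$ and $\dim Y\ge3$, then* (i) *and* (ii) *also hold for some Lipschitz map $F$ with nonempty compact convex values.*

*Proof.* Let $k$ generate the boundary ray and let $e\in\operatorname{int}K$. Since $k-se\notin K$ for $s>0$, the plane $L$ spanned by $k$ and $e$ has linear coordinates in which $K\cap L=\mathbb R^2_+$ and $k=(0,1)$. Let $\ell$ bound $|\partial h/\partial t|$, put $\eta=1/(\ell+2)$, and define

$$f(x,\tau)=\Big(a(\tau),\ -a(\tau)+\eta\big[h(x,a(\tau))-\alpha(x)b(\tau)\big]\Big),\qquad F(x)=f(x,I).$$

The lowest point of $F(x)$ with first coordinate $t\in I$ is $(t,-t+\eta g_x(t))$. If $g_{x'}<g_x$, every point of $F(x)$ is thus a point of $F(x')$ plus a positive multiple of $k$. This proves (i).

Let $x'\preceq_E x$ and $t\in N$. The point $y=(t,-t+\eta h(x,t))$ belongs to $F(x)$. Hence there is $y'\in F(x')$ with $y-y'\in\mathbb R^2_+\setminus\{0\}$. Let $t'\le t$ be its first coordinate. If $t'=t$, then $h(x',t)=g_{x'}(t)<h(x,t)$. If $t'<t$, Lemma 4.1(ii) gives
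$$-t+\eta h(x,t)\ \ge\ -t'+\eta g_{x'}(t')\ \ge\ -t'+\eta h(x',t)-\eta(\ell+1)(t-t').$$
Since $\eta(\ell+1)<1$, we again get $h(x',t)<h(x,t)$. This proves (ii).

For the last assertion, let $L$ now be a three-dimensional subspace containing $e$, equipped with an inner product. Let $B$ be a compact convex base of $K\cap L$. Each unit vector $\nu$ in the boundary of the dual cone of $K\cap L$ exposes a point or an edge $B\cap\nu^\perp$ of the planar convex body $B$. These vectors form an uncountable compact set. There are only countably many edges, and each edge determines $\nu$. So the vectors exposing a single point contain a Cantor set.

We can therefore choose a continuous injection $t\mapsto\nu(t)$ on $T$ with $B\cap\nu(t)^\perp=\{\kappa(t)\}$. The map $\kappa:T\to B$ has closed graph, so it is continuous. Fix $m>\sup_{x,t}|g_x(t)|$ and put

$$F(x)=\operatorname{conv}\{-\nu(t)+s\kappa(t):\ t\in T,\ m+g_x(t)\le s\le2m\}.$$

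This set is compact because $g_x$ is lower semicontinuous. The map $F$ is Lipschitz because $x\mapsto g_x$ is Lipschitz for the supremum norm. If $g_{x'}<g_x$, the generators of $F(x)$ lie in the convex set $F(x')+(K\setminus\{0\})$, which gives (i).

Let $x'\preceq_E x$ and $t\in N$. Then
$$-\nu(t)+(m+h(x,t))\kappa(t)=y'+z$$
with $y'\in F(x')$ and $0\ne z\in K\cap L$. The functional $\langle\nu(t),\cdot\rangle$ equals $-1$ at the left side and is nonnegative at $z$. On the generators of $F(x')$ it is at least $-1$, with equality only for those with index $t$. Hence $z$ is a positive multiple of $\kappa(t)$, and $y'=-\nu(t)+s\kappa(t)$ with $s\ge m+h(x',t)$. This gives (ii). □

We can now prove the main result.

**Theorem 4.1.** *Let $E\subseteq K\setminus\{0\}$ be an $F_\sigma$ improvement set containing a boundary ray. For $S\subseteq M$ the following are equivalent.*

(a) *$S$ is admissible.*

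(b) *$S=E$-$l$-Min for some continuous problem on $M$.*

(c) *$S=E$-$l$-Min for some smooth problem on $M$ with values in a plane.*

*If $E=K\setminus\{0\}$ and $\dim Y\ge3$, they are also equivalent to:*

(d) *$S=E$-$l$-Min for some Lipschitz map on $M$ with nonempty compact convex values.*

*All of these equivalences remain true with $E$-$u$-Min in place of $E$-$l$-Min.*

*Proof.* Each of (c) and (d) implies (b), and (b) implies (a) by Theorem 3.1. Assume (a), and take $c$ and $r$ from Lemma 4.2.

Apply Lemma 4.3 with $h=c$ and $\alpha=1-r$. For $x\in S$, property (A) and Lemma 4.3(ii) exclude $x'\preceq_E x$ for every $x'\in M$. For $x\in M\setminus S$, the point $q$ from (B) satisfies
$$g_x-g_q=c(x,\cdot)-c(q,\cdot)+r(x)\theta>0,$$
so $q\preceq_E x$. By Lemma 2.1(c), $E$-$l$-Min $=S$. This proves (c) and, under the additional assumptions, (d).

For the upper relation, apply Lemma 4.3 with $h=-c$ and $\alpha=r$. If $x\in S$ and $x\preceq_E x'$, then $c(x,\cdot)>c(x',\cdot)$ on $N$, contrary to (A). If $x\in M\setminus S$, then (B) says that $g_q-g_x>0$, so $x\preceq_E q$. By (1), $S$ is the set $E$-$u$-Min for the map $-F$. □

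For improvement sets that are cones, this gives a dichotomy.

**Corollary 4.1.** *Let $E\subseteq K\setminus\{0\}$ be an $F_\sigma$ improvement set with $sE=E$ for all $s>0$. The $E$-$l$-minimal solution sets of continuous problems on $M$ are exactly the nonempty closed subsets of $M$ if $E=\operatorname{int}K$, and exactly the admissible subsets otherwise.*

*Proof.* Since $0\in\operatorname{cl}E$ and $E+K=E$, we have $\operatorname{int}K\subseteq E$. If the inclusion is strict, $E$ contains a boundary ray and Theorem 4.1 applies. If $E=\operatorname{int}K$, solution sets are closed by Proposition 3.1 and nonempty by Theorem 3.1. A nonempty closed set $S$ is obtained from $F(x)=\{\operatorname{dist}(x,S)e\}$ with $e\in\operatorname{int}K$. □

In the next two corollaries $X=\mathbb R$, $M=[0,1]$, and $E$ is as in Theorem 4.1. For instance, one may take $Y=\mathbb R^2$ and $E=\mathbb R^2_+\setminus\{0\}$. Both corollaries also hold, with the same proofs, for $E$-$u$-Min and hence for robust efficient solutions.

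**Corollary 4.2.** *The set $E$-$l$-Min is Lebesgue measurable for every smooth problem if and only if every $\mathbf\Pi^1_2$ subset of $[0,1]$ is Lebesgue measurable. If ZFC is consistent, this statement can be neither proved nor refuted in ZFC.*

*Proof.* Adding the ternary Cantor set to a $\mathbf\Pi^1_2$ set makes it admissible and changes it only by a null set. So the equivalence follows from Theorem 4.1. Gödel's axiom $V=L$ implies that some $\mathbf\Pi^1_2$ set is not Lebesgue measurable [9, Chapter 25]. Martin's axiom with $2^{\aleph_0}>\aleph_1$ implies that all of them are measurable [13]. Each of these hypotheses is consistent relative to ZFC. □

**Corollary 4.3.** *There is a smooth problem for which $E$-$l$-Min is not of the form*
$$\{x\in M:\ \exists\lambda\in\Lambda\ \ \forall x'\in M\ \ (\lambda,x,x')\in\Omega\} \tag{6}$$
*for any Borel subset $\Lambda$ of a Polish space and any Borel set $\Omega\subseteq\Lambda\times M\times M$. In particular, this solution set is not Borel, and it is not equal to $\bigcup_{\lambda\in\Lambda}\arg\min_M\Phi(\lambda,\cdot)$ for any Borel function $\Phi:\Lambda\times M\to[-\infty,\infty]$.*

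*Proof.* Every set of the form (6) is $\mathbf\Sigma^1_2$. Take a $\mathbf\Pi^1_2$ set $S_0\subseteq[0,1/3]$ that is not $\mathbf\Sigma^1_2$, and apply Theorem 4.1 to $S_0\cup[1/2,1]$. □

**Remark 4.1.** The form (6) also covers unique minimizers, scalarizations depending on the candidate $x$, and unions of Pareto sets of Borel families of vector problems. It includes the functions $\Phi(w,x)=\max_{y\in F(x)}w(y)$, where $w$ ranges over a Borel class of continuous functions on $\mathbb R^m$. Thus, for $m\ge2$, optimality for some member of such a class cannot be both necessary and sufficient for robust efficiency in all smooth problems (compare [3]).

**Remark 4.2.** A tolerance does not restore Borel solution sets. Let $E$ be as in Theorem 4.1, $e\in\operatorname{int}K$ and $\varepsilon>0$. On $M\times[0,1]$ put $F'(x,s)=F(x)+s\varepsilon e$. By Lemma 2.1(c), $(x,1)$ is $(\varepsilon e+E)$-$l$-minimal for $F'$ exactly when $x$ is $E$-$l$-minimal for $F$.

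**Remark 4.3.** Smoothness cannot be replaced by real analyticity. Suppose $X$ and $Y$ are finite-dimensional, $M$ and $E$ are semialgebraic, and $f$ is real analytic. Then the solution set is definable in the o-minimal structure of globally subanalytic sets [16]. For $M=[0,1]$ it is a finite union of points and intervals.

## 5. CONVEX PROBLEMS

Throughout this section $E=K\setminus\{0\}$. We first show that the bound $\dim Y\ge3$ in Theorem 4.1(d) is sharp.

**Proposition 5.1.** *Let* (P) *be continuous and let $\operatorname{Min}F(x)$ be closed for every $x\in M$. Then $E$-$l$-Min is a $G_\delta$ set. This applies if the values of $F$ are finite, or if they are convex and $\dim Y=2$.*

*Proof.* Put $D_n=\{y\in K:\|y\|\ge1/n\}$. If $x'\preceq_E x$, the compact sets $F(x)$ and $\operatorname{Min}F(x')$ are disjoint, so their distance is at least $1/n$ for some $n$. Since $F(x)\subseteq\operatorname{Min}F(x')+K$, it follows that $x'\preceq_{D_n}x$. Thus $\preceq_E$ is the union of the compact relations $\preceq_{D_n}$, and its projection is $\sigma$-compact.

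In the planar case we may assume $K=\mathbb R^2_+$. The lower boundary of a compact convex set is the graph of a lower semicontinuous convex function on a compact interval, and such a function is continuous. The minimal points form the part of this graph up to the least minimizer, which is closed. □

Convexity of the map itself guarantees measurability.

**Theorem 5.1.** *Let $X$ be finite-dimensional, $M$ convex and* (P) *continuous. Suppose that*
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(\lambda x_1+(1-\lambda)x_2)+K$$
*for all $x_1,x_2\in M$ and $\lambda\in[0,1]$. Then $E$-$l$-Min is analytic, and hence universally measurable.*

*Proof.* Put $L(x)=\{x'\in M:x'\preceq_K x\}$. This set is convex and contains $x$. We claim that

$$x\notin E\text{-}l\text{-Min}\iff F(x)\subseteq F(L(x))+E. \tag{7}$$

The forward implication follows from Lemma 2.1(c). For the converse, fix $z$ in the relative interior of $L(x)$. Given $y\in F(x)$, choose $x_1\in L(x)$ with $y\in F(x_1)+E$. Write $z=\lambda x_1+(1-\lambda)x_2$ with $x_2\in L(x)$ and $0<\lambda<1$. Then
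$$y\in\lambda(F(x_1)+E)+(1-\lambda)(F(x_2)+K)\subseteq F(z)+E.$$
Since $z$ does not depend on $y$, we have $z\preceq_E x$. This proves (7).

The set $H=\{(x,y)\in G:y\in F(L(x))+E\}$ is a projection of an $F_\sigma$ subset of $G\times G$, so it is $\sigma$-compact. By (7), $E$-$l$-Min is the projection of the Borel set $G\setminus H$. □

The following example shows that "analytic" cannot be improved to "Borel".

**Example 5.1.** Let $K=\mathbb R^3_+$ and $M=[0,1]\times[1,2]$. Let $W$ be the closed unit disc and $\gamma(t)=-(\cos t,\sin t)$ for $t\in I$. Each $\gamma(t)$ is an extreme point of $W$ and is $\mathbb R^2_+$-minimal in $W$.

Choose a continuous map $\phi:N\to[0,1]$ whose range $S_0$ is not Borel. Let $\delta(v,w)$ be the distance from $(v,w)\in\mathbb R\times\mathbb R^2$ to the convex hull of $\operatorname{cl}\{(\phi(t),\gamma(t)):t\in N\}$. The function $\delta$ is convex. By extremality of $\gamma(t)$ and continuity of $\phi$,
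$$\delta(v,\gamma(t))=0\iff v=\phi(t)\qquad(t\in N).$$

Since $N$ is a $G_\delta$ set, the complement of $\gamma(N)$ in the unit circle is a union of nonempty compact sets $C_n$. For $w\in W$, let $\Theta(w)$ be the largest $s$ such that $(w,s)$ belongs to the convex hull of the compact set
$$(W\times\{0\})\cup\bigcup_n(C_n\times\{1/n\}).$$
Then $\Theta$ is nonnegative, concave and upper semicontinuous, and its zero set is $\gamma(N)$. Put

$$\Psi(v,\lambda,w)=\frac{\delta(v,w)^2}{\lambda}-\sqrt{\lambda\,\Theta(w)},\qquad F(v,\lambda)=\{(w,s):w\in W,\ \Psi(v,\lambda,w)\le s\le m\},$$

where $m$ is an upper bound for $\Psi$ on $M\times W$. The function $\Psi$ is convex, lower semicontinuous, and Lipschitz in $(v,\lambda)$ uniformly in $w$. Hence $F$ is Lipschitz and has a compact convex graph.

If $v\notin S_0$, then $\delta(v,w)$ and $\Theta(w)$ never vanish together. So $\Psi(v,2,\cdot)<\Psi(v,1,\cdot)$ on $W$, and $(v,2)\preceq_E(v,1)$.

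If $v=\phi(t)$ with $t\in N$, then $(\gamma(t),0)\in F(v,1)$. This point is minimal in $F(M)$, because $\gamma(t)$ is minimal in $W$ and $\Psi(\cdot,\cdot,\gamma(t))\ge0$. So $(v,1)$ is $E$-$l$-minimal.

Thus the solution set meets the line $\lambda=1$ in $S_0\times\{1\}$, and it is not Borel.

## 6. CONCLUSION

For $F_\sigma$ improvement sets in $K\setminus\{0\}$ that contain a boundary ray, we have characterized the $E$-$l$-minimal and $E$-$u$-minimal solution sets of continuous compact-valued problems on a compact set. Smooth data already produce all of them. For $E=K\setminus\{0\}$ and $\dim Y\ge2$, the intermediate solution set can therefore be far more complicated than the $l$-minimal and $l$-weak minimal sets that enclose it. Two questions remain open. One is to characterize all improvement sets, conic or not, whose solution sets are always Borel. The other is to determine which analytic sets occur for the convex problems of Theorem 5.1.
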